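# Root-n inference for normal mixtures with infinitely many components

Claude

*Autonomous unpublished manuscript*

**Abstract:** The root-n theory for the parameters of a normal mixture assumes finitely many components, while general normal deconvolution has logarithmic rates. In this paper, we show that finiteness can be replaced by a condition on the spacing of the components. For unequal variances in a known compact interval, one penalized minimum distance estimator is root-n consistent for every component, provided that $O(r^2/\log^2 r)$ means lie in $[-r,r]$ and the distances between components shrink at most polynomially. The weights are arbitrary, and a one-step correction gives Wald intervals. The count cannot be relaxed to $O(r^2)$. For a known common variance $\sigma^2$ we find the critical constant. If the gaps near $\mu$ are eventually at least $\kappa/|\mu|$ with $\kappa>4\pi\sigma^2$, then confidence intervals that are valid for all mixing distributions have root-n length. If the gaps are asymptotic to $\kappa/|\mu|$ with $0<\kappa<4\pi\sigma^2$ and the weights decay subexponentially, then every estimator loses a power of $n$ at a generic such mixture.

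**Keywords and phrases:** Normal mixture model, infinite mixture, penalized estimation, pointwise rate, phase transition.

## 1. Introduction

Normal mixtures are a standard description of a population made up of several groups, and the weight, mean and variance of a group are often the quantities of interest. See, e.g., [13, 15]. The number of groups is rarely known. In many populations there is also no reason for it to be finite, since larger samples keep revealing rarer groups.

For finite mixtures, the pointwise rate of estimation is $n^{-1/2}$ even when the order is unknown, although the minimax rate is slower [7]. Huang, Tang and Yao [8] proposed to reach this rate by a penalty that keeps the components apart, given a bound on the order and a compact parameter space. [22] showed that the nonparametric maximum likelihood estimator adapts to a finitely supported mixing distribution. [16] determined how the minimax rate depends on the separation for a fixed number of components with unequal variances. For separated location mixtures, [6] studied the estimation of the order, and [19] obtained sample sizes polynomial in the order.

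The situation for infinite mixtures looks very different. Normal deconvolution has logarithmic minimax rates [1, 4], and [17] obtained sharp near-polynomial rates for local features of the mixing distribution. With unequal variances, the mixing distribution need not even be identifiable [12, 18]. To our knowledge, it has not been determined when a component of an infinite mixture with unknown support can be estimated at the root-n rate.

We answer this question in terms of spacing. We first carry the repulsion idea of [8] to mixtures with no bound on the order or on the means. The variances may be unequal, within a known compact interval. Suppose that $O(r^2/\log^2 r)$ means lie in $[-r,r]$ and that the components approach each other at most polynomially fast. Then a single estimator is root-n consistent for every component, and its one-step correction is asymptotically normal after studentization. For uniformly separated components, we also bound the Wasserstein error of the whole mixing distribution by that of the mixture, with a constant free of the order.

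We then show that quadratic growth is the true boundary. For unit variances, consider gaps of size $\kappa/|\mu|$ near $\mu$. If $\kappa>4\pi$, root-n inference is possible for all weights. If $\kappa<4\pi$ and the weights decay subexponentially, then for some $\epsilon>0$ every estimator fails to attain the rate $n^{-1/2+\epsilon}$ at a generic mixture. This is a failure of the pointwise rate, which never occurs for finite mixtures. It affects even the largest component, and it is caused by components that are arbitrarily remote and have arbitrarily small total weight.

Several of our tools are classical. Sign changes of sums of normal densities were counted in [10], and are also used in [16]. Nonnegative test functions that vanish on the support come from super-resolution [2]. The exponent two appears in the completeness theory of Gaussian translates [21], and the function $\sin(cz^2)$ appears in the theory of Fock spaces [23]. Our lower bound uses a quantitative version of the argument behind the theorems of Carlson and Fuchs [5].

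Section 2 introduces the penalized estimator and establishes its rate. Section 3 treats confidence intervals and the critical spacing. Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Penalized estimation for mixtures of unbounded order

### 2.1. Motivating example

Let $X\sim N(\mu,1)$. For real $a$,
$$E e^{iaX^2/2}=(1-ia)^{-1/2}\exp\Big\{\frac{(ia-a^2)\mu^2}{2(1+a^2)}\Big\}. \tag{2.1}$$
Hence the bounded statistic $g(X)=\sqrt2e^{-X^2/2}-2^{1/4}\cos(X^2/2-\pi/8)$ has mean
$$Eg(X)=e^{-\mu^2/4}\{1-\cos(\mu^2/4)\}.$$
This function is nonnegative and vanishes exactly at the points $\pm\sqrt{8\pi j}$, $j\ge0$. A sample average of $g$ therefore detects mass of order $n^{-1/2}$ at any other fixed location, whatever weights these infinitely many points carry. Their gaps are asymptotic to $4\pi/|\mu|$.

The oscillation in (2.1) is fastest at $a=1$. This suggests that no denser set can be treated in the same way, and Section 3.2 confirms it.

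### 2.2. The penalized estimator and its root-n consistency

Let $V=[v_-,v_+]\subset(0,\infty)$ and $\Theta=\mathbb R\times V$. For $\eta=(\mu,v)$, let $\phi(x;\eta)$ be the $N(\mu,v)$ density, and write $\phi=\phi(\cdot\,;0,1)$. For a finite signed measure $\nu$ on $\Theta$, put $f_\nu=\int\phi(\cdot\,;\eta)\,d\nu(\eta)$. For a mixing distribution $G$, let $F_G$ be the distribution function of $f_G$.

We observe an i.i.d. sample $X_1,\dots,X_n$ from $f_{G_0}$, with empirical distribution function $F_n$, where
$$G_0=\sum_k p_k\delta_{\eta_k},\qquad p_k>0,\quad \eta_k=(\mu_k,v_k)\ \text{distinct}.$$
The sum may be finite or infinite.

**Regularity conditions on the support.** For $K\ge1$, let $\mathcal S_K$ be the family of sets $S\subset\Theta$ such that

(R1) $\#\{(\mu,v)\in S:|\mu|\le r\}\le Kr^2/\log^2r$ for all $r\ge2$;

(R2) $|\eta-\eta'|\ge K^{-1}(2+|\mu|)^{-K}$ for all distinct $\eta=(\mu,v)$ and $\eta'$ in $S$.

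**Remark 1.** Every finite set belongs to some $\mathcal S_K$. So does every $\Delta$-separated set, that is, a set whose points are at least $\Delta>0$ apart. Components may share a mean, and nothing is assumed about the weights.

Define the repulsive penalty $P(G)=\inf\{K\ge1:\operatorname{supp}G\in\mathcal S_K\}$. For a fixed $\alpha>0$, consider the criterion
$$\sqrt n\,\|F_G-F_n\|_\infty+\alpha P(G). \tag{2.2}$$
We minimize over the countable family of finite mixtures with rational weights and atoms in a fixed countable dense subset of $\Theta$. Let $\hat G$ be the first member of this family that comes within 1 of the infimum.

Two norms will be used. The norm $\|\nu\|_{BL}$ is the supremum of $|\int\chi\,d\nu|$ over 1-Lipschitz functions $\chi$ with $|\chi|\le1$. For $y\in\mathbb Z$, the local norm $m_y(\nu)$ is the same supremum over those $\chi$ that vanish when $|\mu-y|\ge1$.

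We start with finite mixtures. What matters in the next bound is that its logarithm is nearly linear in the number of components.

**Lemma 1.** *Let $N\ge2$ and $0<\delta\le1/2$. Let $S,S'\subset\Theta$ each be $\delta$-separated with at most $N$ points. Every signed measure $\nu$ on $S\cup S'$ satisfies*
$$\|\nu\|_{BL}\le(N/\delta)^{CN}\|f_\nu\|_\infty ,$$
*where $C$ depends only on $V$.*

Under (R1) and (R2), the components in $[-r,r]$ cost a factor $e^{o(r^2)}$ in Lemma 1, while a Gaussian window suppresses the others by $e^{-cr^2}$. This leads to a linear bound for infinite mixtures.

**Proposition 1.** *For each $K$ and each sufficiently small $\epsilon>0$, there is $C=C(K,V,\epsilon)$ with the following property. If $S,S'\in\mathcal S_K$ and $\nu$ is a finite signed measure on $S\cup S'$, then*
$$\sup_{y\in\mathbb Z}e^{-\epsilon y^2}m_y(\nu)\le C\sup_xe^{-\epsilon x^2/4}|f_\nu(x)|. \tag{2.3}$$
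*The same holds with $f_\nu*\phi$ in place of $f_\nu$. In particular, mixing distributions $G,G'$ with supports in $\mathcal S_K$ satisfy*
$$m_y(G-G')\le Ce^{\epsilon y^2}\|F_G-F_{G'}\|_\infty ,\qquad y\in\mathbb Z. \tag{2.4}$$

**Theorem 1.** *Suppose that the support of $G_0$ satisfies (R1) and (R2) for some unknown $K$. Then $P(\hat G)=O_p(1)$, and for every $\epsilon>0$,*
$$\sup_ye^{-\epsilon y^2}m_y(\hat G-G_0)=O_p(n^{-1/2}).$$
*For each $k$, the atom $\hat\eta_k$ of $\hat G$ nearest to $\eta_k$ and its weight $\hat p_k$ satisfy*
$$|\hat p_k-p_k|+|\hat\eta_k-\eta_k|=O_p(n^{-1/2}).$$

Under uniform separation, the local bounds can be summed. Let $W_1$ denote the Wasserstein distance on $\Theta$.

**Corollary 1.** *For $\Delta>0$ there is $C=C(\Delta,V)$ such that*
$$W_1(G,G')\le C\int|F_G-F_{G'}|\,dx$$
*for all $G,G'$ with finite first moments and $\Delta$-separated supports. If $G_0$ is in this class, an estimator $\check G$ that minimizes $\int|F_G-F_n|\,dx$ over the class to within $n^{-1/2}$ satisfies*
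$$EW_1(\check G,G_0)\le Cn^{-1/2}\Big[1+2\int\{F_{G_0}(1-F_{G_0})\}^{1/2}dx\Big].$$

The last integral is finite when $G_0$ has a moment of order greater than two. The constant $C$ involves neither the number of components nor the range of their means.

## 3. Confidence intervals and the critical spacing

### 3.1. Asymptotic normality

Let $\psi$ be one of $p_k,\mu_k,v_k$. We use a one-step correction with sample splitting, as in [20]. Compute $\hat G$, and the resulting estimate $\hat\psi$, from the first $\lfloor n/2\rfloor$ observations. Let $n_2$ be the number of remaining observations.

For a $C^1$ function $g$, put $u(\eta)=\int g(x)\phi(x;\eta)\,dx$ and
$$B(g)=\inf\{B\ge1:|g(x)|+|g'(x)|\le Be^{-x^2/B}\text{ for all }x\}.$$
We require that $u$ and $\nabla u$ vanish at all atoms of $\hat G$ other than $\hat\eta_k$, and that
$$(u,\partial_\mu u,\partial_vu)(\hat\eta_k)=(1,0,0),\quad(0,1/\hat p_k,0)\quad\text{or}\quad(0,0,1/\hat p_k) \tag{3.1}$$
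according as $\psi=p_k$, $\mu_k$ or $v_k$. Among such functions, choose $g$ with $B(g)$ at most twice its infimum. This can be done for every fitted component, so $\eta_k$ serves only to match labels.

Let $\bar g$ and $\hat s^2$ be the sample mean and variance of $g$ over the remaining observations, and set
$$\tilde\psi=\hat\psi+\bar g-\int gf_{\hat G}\,dx .$$

**Theorem 2.** *Under the assumption of Theorem 1, $\hat s$ and $1/\hat s$ are $O_p(1)$, and*
$$\sqrt{n_2}\,(\tilde\psi-\psi)/\hat s\to N(0,1)\quad\text{in distribution}.$$

Theorem 2 gives pointwise valid Wald intervals without any order selection. The fit may contain spurious components, and it may omit infinitely many true ones.

### 3.2. The critical spacing

In this subsection all variances are known and equal to one, and mixing distributions are measures on $\mathbb R$. For a common variance $\sigma^2$, rescaling replaces $4\pi$ by $4\pi\sigma^2$.

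**Theorem 3.** *Let the support of $G_0$ be locally finite. Suppose that for some $\kappa>4\pi$,*
$$|\mu-\mu'|\ge\kappa/|\mu| \tag{3.2}$$
*for all distinct support points $\mu,\mu'$ with $|\mu|$ sufficiently large. Then for each compactly supported $C^2$ function $\chi$ there is a constant $C$ such that*
$$\Big|\int\chi\,d(G-G_0)\Big|\le C\|F_G-F_{G_0}\|_\infty \tag{3.3}$$
*for every probability measure $G$ on $\mathbb R$.*

No condition is placed on $G$ in (3.3). Hence the unpenalized minimum distance estimator of [3] estimates $\int\chi\,dG_0$ at the root-n rate. Taking $\chi(\mu)$ equal to $1$ or to $\mu$ near $\mu_k$, and zero at the other atoms, gives $p_k$ and $p_k\mu_k$.

Following [9], consider also the interval
$$\Big\{\int\chi\,dG:\ \|F_G-F_n\|_\infty\le\sqrt{\log(2/\gamma)/(2n)}\Big\}. \tag{3.4}$$
The inequality $\Pr(\sqrt n\|F_n-F_{G_0}\|_\infty>t)\le2e^{-2t^2}$ of [14] shows that its coverage is at least $1-\gamma$, for every $n$ and every mixing distribution. Under the assumptions of Theorem 3, (3.3) and the triangle inequality show that its expected length is $O(n^{-1/2})$.

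For the converse, fix $0<\mu_1^\circ<\mu_2^\circ<\cdots$ and summable $q_j>0$ with
$$\mu_j^\circ(\mu^\circ_{j+1}-\mu^\circ_j)\to\kappa>0,\qquad\log q_j=o(j). \tag{3.5}$$
Take $\delta>0$ so small that the intervals $I_j=[\mu_j^\circ-\delta j^{-2},\mu_j^\circ+\delta j^{-2}]$ are disjoint. Fix an index $k$ and a finite background measure $H$, possibly zero, with $H(I_k)=0$. Give the cube
$$\mathcal C=\prod_j\big([q_j/2,2q_j]\times I_j\big)$$
the product topology. A point $(t_j,\mu_j)_{j\ge1}$ of $\mathcal C$ defines the mixing distribution
$$G=\frac1Z\Big(H+\sum_jt_j\delta_{\mu_j}\Big),\qquad Z=H(\mathbb R)+\sum_jt_j,\qquad p_j=t_j/Z .$$

**Theorem 4.** *Suppose that (3.5) holds with $\kappa<4\pi$, and let $\psi$ be $p_k$ or $\mu_k$. There is $\epsilon>0$, depending only on $\kappa$, such that for every sequence of estimators $\hat\psi_n$, the points of $\mathcal C$ at which*
$$\hat\psi_n-\psi=O_p(n^{-1/2+\epsilon})$$
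*form a set of the first category. In particular, this rate fails on a dense subset of $\mathcal C$.*

**Remark 2.** Take $H=0$. If $\kappa>4\pi$, Theorem 3 gives one estimator that is root-n consistent at every point of $\mathcal C$, so the constant $4\pi$ is sharp. The mixtures in Theorem 4 satisfy (R2) and have about $r^2/(2\kappa)$ means in $[-r,r]$. Thus no estimator can have the property in Theorem 1 if the bound in (R1) is relaxed to $Kr^2$.

## 4. Examples

**Example 1.** Suppose that an unbounded count is recorded by an instrument with an unknown calibration. Level $j$ produces a normal reading with mean $\mu_j$ and variance $v_j\in V$, and $\inf_j(\mu_{j+1}-\mu_j)>0$. Theorems 1 and 2 apply to every level, however much the peaks overlap and however heavy the tail of the count is.

**Example 2.** Let $\mu_j=bj^a$ with $a,b>0$, and let $p_j\propto j^{-2}$. If $a>1/2$, Theorems 1 and 2 apply for arbitrary variances in $V$. Now take unit variances. If $a=1/2$, then $\kappa=b^2/2$, and the transition occurs at $b=\sqrt{8\pi}\approx5.01$. If $a<1/2$, the means contain a subsequence satisfying (3.5) with $\kappa=1$. Theorem 4 then applies, with the remaining components placed in $H$.

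## 5. Conclusion and discussion

Root-n inference for the components of a normal mixture does not require a finite order. It extends to mixtures whose number of means in $[-r,r]$ grows almost quadratically, and it can break down at quadratic growth. For a known common variance and subexponentially decaying weights, the critical gap is $4\pi\sigma^2/|\mu|$.

Several questions remain open. For unequal variances, a logarithmic factor separates Theorems 1 and 4, and we do not know the critical constant. For equal variances, we have not settled the case $\kappa=4\pi$, the best exponent when $\kappa<4\pi$, or the threshold for exponentially decaying weights. We also do not claim that $\tilde\psi$ is efficient, and we have not studied the computation of (2.2).

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Lemma 1.** Constants depend only on $V$. Decreasing $\delta$ by a constant factor, we may assume $\delta\le v_-/2$.

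Pair $\eta\in S$ with $\eta'\in S'$ when $|\eta-\eta'|<\delta/4$. This splits $S\cup S'$ into clusters of one or two points, with distinct clusters at least $\delta/4$ apart. On a cluster write $\nu=a\delta_\eta+a'\delta_{\eta'}$, with $a'=0$ for a singleton, and call $|a+a'|+|a'||\eta-\eta'|$ its size. For $\nu\ne0$, normalize the largest size to be one. Then $\|\nu\|_{BL}\le2N$, and it suffices to prove $\|f_\nu\|_\infty\ge(\delta/N)^{CN}$.

*Step 1: a partial heat flow is large on an interval.* For $(x,s)\in\mathbb R^2$, put
$$w(x,s)=\int_{v>s}\phi(x;\mu,v-s)\,d\nu(\mu,v),$$
so that $w(\cdot,0)=f_\nu$. For smooth compactly supported $\xi$, the heat equation gives
$$\int\xi\,d\nu=\iint w\,(\partial_s\xi-\tfrac12\partial_x^2\xi)\,dx\,ds. \tag{A.1}$$

Take a cluster of size one, with $\eta=(\mu,v)$. Let $\chi$ be smooth, equal to one within distance $\delta/16$ of the cluster and zero beyond distance $3\delta/16$, with first and second derivatives $O(\delta^{-2})$. The three functions
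$$u=1,\qquad u=x-\mu,\qquad u=(x-\mu)^2+s-v$$
solve $\partial_su=\frac12\partial_x^2u$. The corresponding values of $\int\chi u\,d\nu$ are $a+a'$, $a'(\mu'-\mu)$ and $a'\{(\mu'-\mu)^2+v'-v\}$. One of them has modulus at least $1/4$.

The function $(\partial_s-\frac12\partial_x^2)(\chi u)$ is $O(\delta^{-2})$. Its support has area $O(\delta^2)$ and lies at distance at least $\delta/16$ from every atom. By (A.1), this support contains a point $(x_0,s_0)$ with $|w(x_0,s_0)|\ge2c_1$, for a constant $c_1>0$. Note that $v_-/2\le s_0\le v_++1$.

The kernel $\phi(x;0,t)1\{t>0\}$ is smooth away from the origin. At distance at least $\delta/64$ from the origin, its derivatives up to order two are $O(\delta^{-C})$. Hence, at points at least $\delta/32$ from all atoms, each cluster contributes $O(\delta^{-C})$ to $\partial_xw$. To see this, use the mean value theorem if $|\eta-\eta'|\le\delta/64$, and use $|a'|\le64/\delta$ otherwise. Therefore
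$$|w(\cdot,s_0)|\ge c_1\quad\text{on }I=[x_0,x_0+\ell],\qquad\ell=(\delta/N)^C .$$

*Step 2: sign changes.* Say that a signed measure on $\mathbb R$ has at most $m$ sign changes if $\mathbb R$ splits into at most $m+1$ intervals, possibly single points, on each of which the measure has one sign. Adding a point mass raises this number by at most two. Convolution with a normal density does not raise it, by the variation diminishing property [11].

As $s$ decreases to zero, $w(\cdot,s)$ is built from the zero measure by these two operations, with at most $2N$ point masses. Let $b$ be any function supported in $I$ with $|b|<c_1$. Subtracting $b$ from $w(\cdot,s_0)$ changes no sign. Continuing the construction from $w(\cdot,s_0)-b$, we conclude that
$$f_\nu-b*\phi(\cdot\,;0,s_0)\quad\text{has at most }4N\text{ sign changes}. \tag{A.2}$$

*Step 3: the choice of $b$.* Put $m=4N+1$ and $h=\ell/(m+1)$, and define
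$$R(z)=C_2^{-m}\prod_{i=1}^m\Big(z-e^{(i-1/2)h/(ms_0)}\Big)=\sum_{i=0}^mr_iz^i .$$
Let $b(x_0+t)=r_ie^{t^2/(2s_0)}$ for $ih\le t<(i+1)h$ and $0\le i\le m$, and let $b=0$ elsewhere. For a large constant $C_2$ we have $|b|<c_1$. Moreover,
$$\{b*\phi(\cdot\,;0,s_0)\}(x_0+x)=\phi(x;0,s_0)\,R(e^{xh/s_0})\int_0^he^{xt/s_0}dt .$$
At $x=0,1/m,\dots,1$ these values alternate in sign. Their moduli are at least $ch(ch/m)^m\ge(\delta/N)^{CN}$. If $\|f_\nu\|_\infty$ were smaller than this, the function in (A.2) would have at least $4N+1$ sign changes, a contradiction. ∎

**Proof of Proposition 1.** Let $A$ be the left side of (2.3), and assume $A>0$. Since $m_y(\nu)$ is bounded in $y$, the supremum is attained at some $y$. Put $R=\max(R_0,|y|)$, with $R_0\ge2$ to be chosen.

For the window $\omega(x)=e^{-(x-y)^2/2}$ we have $\omega(x)\phi(x;\eta)=W(\eta)\phi(x;T\eta)$, where
$$W(\eta)=\frac{e^{-(\mu-y)^2/\{2(1+v)\}}}{\sqrt{1+v}},\qquad T\eta=\Big(y+\frac{\mu-y}{1+v},\ \frac v{1+v}\Big).$$
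Let $\zeta(\mu)\in[0,1]$ be 1-Lipschitz, equal to one for $|\mu-y|\le R$ and zero for $|\mu-y|\ge2R$. Let $\nu_1$ and $\nu_2$ be the images of $\zeta W\nu$ and $(1-\zeta)W\nu$ under $T$. Then $\omega f_\nu=f_{\nu_1}+f_{\nu_2}$.

The map $T$ is a diffeomorphism of $\Theta$ onto another strip. Its inverse is $CR$-Lipschitz on the part where $|\mu-y|\le2R$. By (R1) and (R2), $\nu_1$ is thus carried by two $R^{-C}$-separated sets with at most $CR^2/\log^2R$ points each. If $\chi$ is a test function for $m_y$, then $(\chi/W)\circ T^{-1}$ is bounded and Lipschitz, with constants depending only on $V$. Hence $\|\nu_1\|_{BL}\ge c\,m_y(\nu)$, and Lemma 1 gives
$$\|f_{\nu_1}\|_\infty\ge A\exp(\epsilon y^2-CR^2/\log R). \tag{A.3}$$

Uniformly in $x$, the function $\eta\mapsto(1-\zeta)W(\eta)\phi(x;T\eta)$ and its gradient are at most $Ce^{-2c_0(\mu-y)^2}$, where $c_0>0$ depends only on $V$. Split it using the partition of unity $(1-|\mu-i|)_+$, $i\in\mathbb Z$. Only indices with $|i-y|\ge R/2$ contribute, and these satisfy $|i|\le3|i-y|$. For $\epsilon\le\min(1,c_0/18)$ we obtain
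$$\|f_{\nu_2}\|_\infty\le C\sum_{|i-y|\ge R/2}e^{-c_0(i-y)^2}Ae^{\epsilon i^2}\le CAe^{-c_0R^2/8}. \tag{A.4}$$

The constants in (A.3) and (A.4) do not depend on $R_0$. Choose $R_0$ so large that the bound in (A.4) is at most half of the bound in (A.3), and that $C/\log R_0\le\epsilon/2$ in (A.3). Considering $|y|\ge R_0$ and $|y|<R_0$ separately, we get
$$\|\omega f_\nu\|_\infty\ge cAe^{\epsilon y^2/2}.$$
Since $\omega(x)\le e^{\epsilon y^2/2-\epsilon x^2/4}$, this proves (2.3).

Adding one to every variance gives the version with $f_\nu*\phi$. Finally, (2.4) follows from $f_{G-G'}*\phi=(F_G-F_{G'})*\phi'$. ∎

**Proof of Theorem 1.** A sufficiently small perturbation of a finite member of $\mathcal S_K$ lies in $\mathcal S_{K+1}$. By truncating, renormalizing and perturbing $G_0$, we see that the infimum of (2.2) is at most
$$\sqrt n\|F_{G_0}-F_n\|_\infty+\alpha(K+1)=O_p(1).$$
So $P(\hat G)=O_p(1)$ and $\|F_{\hat G}-F_{G_0}\|_\infty=O_p(n^{-1/2})$. For a large fixed $K'$, both supports lie in $\mathcal S_{K'}$ with probability arbitrarily close to one. On this event, (2.4) gives the bound on the local norms.

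On the same event, (R2) provides $r=r(K',\mu_k)\le1/4$ such that the open ball of radius $2r$ about $\eta_k$ contains at most one atom of each measure. Let $M=m_y(\hat G-G_0)$, where $y$ is an integer nearest to $\mu_k$, and suppose that $M<rp_k/2$.

The test function $t(\eta)=(2r-|\eta-\eta_k|)_+$ shows that $\hat\eta_k$ lies in the ball. With $d=|\hat\eta_k-\eta_k|$, the test functions $t$ and $\min(t,r)$ give
$$|\hat p_k(2r-d)-2rp_k|\le M,\qquad|\hat p_k\min(2r-d,r)-rp_k|\le M .$$
If $d\ge r$, these imply $rp_k\le2M$, which is excluded. Hence $d<r$, $|\hat p_k-p_k|\le M/r$ and $\hat p_kd\le3M$. The result follows from $M=O_p(n^{-1/2})$. ∎

**Proof of Corollary 1.** All $\Delta$-separated sets lie in one $\mathcal S_K$, and separation is preserved by translating the means. Put $\nu=G-G'$ and $D=F_G-F_{G'}$. Translating $y$ to zero in Proposition 1 gives
$$m_y(\nu)\le C\sup_xe^{-\epsilon(x-y)^2/4}|D*\phi'(x)|\le C\int e^{-c(x-y)^2}|D(x)|\,dx .$$
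Summing over $y$ with a partition of unity yields $\|\nu\|_{BL}\le C\int|D|$.

For a 1-Lipschitz $\chi$ on $\Theta$, let $\chi_1(\eta)=\int\chi(x,v_-)\phi(x;\eta)\,dx$. Then $|\int\chi_1d\nu|\le\int|D|$. The difference $\chi-\chi_1$ is bounded and Lipschitz, with constants depending only on $V$. Kantorovich duality now gives the first assertion. The second follows from the triangle inequality and $E|F_n-F_{G_0}|\le\{F_{G_0}(1-F_{G_0})/n\}^{1/2}$. ∎

**Proof of Theorem 2.** We work on the event that both supports lie in $\mathcal S_{K'}$, $|\hat\eta_k-\eta_k|<r$ and $\hat p_k\ge p_k/2$, with $r$ as in the proof of Theorem 1. This event depends only on the first part of the sample. Its probability is arbitrarily close to one for large $K'$ and $n$.

*Existence of $g$.* Consider sums over the atoms of $\hat G$ of the form
$$f=\sum_\eta(a_\eta+b_\eta\cdot\nabla_\eta)\phi(\cdot\,;\eta).$$
As $t\downarrow0$, $f$ is the uniform limit of $f_{\nu_t}$, where
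$$\nu_t=\sum_\eta\{a_\eta\delta_\eta+(\delta_{\eta+tb_\eta}-\delta_\eta)/t\}.$$
Apply Proposition 1 to $\nu_t$, with $K'+1$ and a slightly larger $V$. Use test functions that are affine near $\hat\eta_k$ and vanish near the other atoms. Letting $t\downarrow0$ gives
$$|a_{\hat\eta_k}|+|b_{\hat\eta_k}|\le C\sup_xe^{-cx^2}|f*\phi(x)| .$$
By the Hahn–Banach and Riesz theorems, each of these three coefficients equals $\int(f*\phi)\,d\lambda$ for all such $f$, where $\lambda$ is a signed measure with $\int e^{cx^2}d|\lambda|\le C$. The function $\lambda*\phi$, divided by $\hat p_k$ where (3.1) requires it, meets all the constraints.

Hence the selected $g$ has $B(g)\le C$. Consequently $u$ and its derivatives up to order two are at most $Ce^{-c\mu^2}$ on $\Theta$.

*Bias.* Given the first part of the sample, the bias of $\tilde\psi$ is
$$\{\hat\psi-\psi+p_ku(\eta_k)-\hat p_ku(\hat\eta_k)\}+\sum_{j\ne k}p_ju(\eta_j).$$
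The expression in braces is $O_p(n^{-1})$, by (3.1), Taylor's formula and Theorem 1.

Let $d_j=\min\{1/2,\operatorname{dist}(\eta_j,\operatorname{supp}\hat G)\}$. For $j\ne k$ we have $|u(\eta_j)|\le Ce^{-c\mu_j^2}d_j^2$. This is immediate if $d_j\ge r$. Otherwise the nearest fitted atom is not $\hat\eta_k$, and $u$ and $\nabla u$ vanish there.

The test function $(d_j-|\eta-\eta_j|)_+$ gives $p_jd_j\le m_y(\hat G-G_0)$, for an integer $y$ nearest to $\mu_j$. Theorem 1 with a small $\epsilon$ therefore yields
$$\sum_{j\ne k}p_j|u(\eta_j)|\le O_p(n^{-1/2})\sum_je^{-c\mu_j^2/2}d_j=o_p(n^{-1/2}).$$
The last step uses dominated convergence, (R1), and $d_j\to0$ in probability for each $j$.

*Variance.* The constraints force $\|g\|_\infty\ge c$. The functions with $B(g)\le C$ and $\|g\|_\infty\ge c$ form a relatively compact set in the uniform norm, whose closure contains no constant. Their variances under the positive density $f_{G_0}$ are thus bounded above and away from zero. Conditionally on the first part of the sample, the Berry–Esseen theorem applies uniformly to $\bar g$, and $\hat s^2$ is uniformly consistent. Together with the bias bound, this proves the theorem. ∎

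**Proof of Theorem 3.** Put $s_i=\sqrt{2\kappa i}$ and write $z=x+\mathrm iy$. By (3.2), for $i\ge i_0$ each of the intervals $[s_i,s_{i+1})$ and $(-s_{i+1},-s_i]$ contains at most one atom. Call these points $a_i$ and $-a_i'$, taking $a_i$ or $a_i'$ equal to $s_i$ when there is no atom.

Let $P_0$ be the monic polynomial whose zeros are the remaining finitely many atoms, and set
$$E(z)=P_0(z)\prod_{i\ge i_0}\Big(1-\frac z{a_i}\Big)\Big(1+\frac z{a_i'}\Big)\Big(1+\frac{z^2}{s_i^2}\Big).$$
Since $a_i$ and $a_i'$ equal $s_i+O(i^{-1/2})$, the $i$th factor is $1+O(i^{-3/2})$ locally uniformly. So $E$ is entire and real on $\mathbb R$. Its real zeros are simple and include all atoms.

We compare $E$ with $\prod_{i\ge i_0}(1-z^4/s_i^4)$. This product is $\sin\{\pi z^2/(2\kappa)\}$ divided by a polynomial, so it is $O(e^{\pi|xy|/\kappa})$. We have
$$\Big|\frac{1-z/a_i}{1-z/s_i}\Big|\le1+\frac{C|z|}{i\,|s_i-z|},$$
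and similarly for the negative zeros. Use $|s_i-z|\ge|y|$ when $s_i\le2(1+|z|)$, and $|s_i-z|\ge s_i/2$ otherwise. Since $\log(1+t)\le Ct^{3/4}$, summing gives
$$\log|E(z)|\le\pi|xy|/\kappa+C(1+|z|)^{5/4}(1+|y|^{-3/4}).$$
The function $\log|E|$ is subharmonic and $|y|^{-3/4}$ is locally integrable. Averaging over unit discs therefore yields $\log|E(z)|\le\pi|xy|/\kappa+o(|z|^2)$ as $|z|\to\infty$.

Put $Q(z)=E(z)^2e^{-z^2/4}$. It is nonnegative on $\mathbb R$ and vanishes on the support of $G_0$. Because
$$\frac{2\pi}\kappa|xy|+\frac{y^2-x^2}4\le\frac{y^2}2-\Big(\frac14-\frac\pi\kappa\Big)|z|^2$$
and $\kappa>4\pi$, the function $U=Q$ satisfies
$$|U(z)|\le Ce^{y^2/2-c|z|^2}. \tag{A.5}$$

Let $U$ be any entire function satisfying (A.5). Shifting the Fourier integral to the line $y=-\xi$ gives $|\hat U(\xi)|\le Ce^{-\xi^2/2-c\xi^2}$. The same argument applied to $z^lU$ bounds the derivatives of $\hat U$. Thus $\hat U(\xi)e^{\xi^2/2}$ is a Schwartz function, and $U=g*\phi$ for a Schwartz function $g$. Integration by parts gives
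$$\Big|\int U\,d(G-G_0)\Big|\le\|g'\|_1\|F_G-F_{G_0}\|_\infty . \tag{A.6}$$

Choose a compact interval $I$ containing the support of $\chi$, with endpoints that are not zeros of $E$. Let $T$ be the monic polynomial whose zeros are those of $E$ in $I$. Then $Q_1=Q/T^2$ is entire and positive on $I$.

Let $R$ be the polynomial of degree less than $\deg T^2$ that matches $\chi/Q_1$ and its first derivative at the zeros of $T$, with $R=0$ if $T=1$. On $I$, Taylor's formula gives $|\chi/Q_1-R|\le CT^2$. Outside $I$, the degree bound gives $|R|\le CT^2$. Hence $|\chi-RQ_1|\le CQ$ on $\mathbb R$. Since $\int Q\,dG_0=0$,
$$\Big|\int\chi\,d(G-G_0)\Big|\le\Big|\int RQ_1\,d(G-G_0)\Big|+C\int Q\,d(G-G_0).$$
Both $RQ_1$ and $Q$ satisfy (A.5), so (3.3) follows from (A.6). ∎

The proof of Theorem 4 needs the following lemma. It shows that below the critical spacing, a test function cannot be small at the remote components without being small at $\mu_k$.

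**Lemma 2.** *Let $\kappa<4\pi$ and $A=1+16/\kappa$. There is $\tau\in(0,1/16)$, depending only on $\kappa$, with the following property. Fix a point of $\mathcal C$, let $\rho$ be sufficiently large, and put $J=\{j:4\tau\rho\le\mu_j^2\le\rho/2\}$. For every $g\in L^2(f_G)$, the function $U=g*\phi$ satisfies*
$$|U(\mu_k)|+|U'(\mu_k)|\le e^{-\tau\rho/2}\|g\|_{L^2(f_G)}+e^{A\rho}\max_{j\in J}\{|U(\mu_j)|+|U'(\mu_j)|\}.$$

**Proof of Lemma 2.** Put $\lambda_j=\mu_j^2$, so that $\lambda_{j+1}-\lambda_j\to2\kappa$. For every $j$ we have $f_G\ge p_j\phi(\cdot-\mu_j)$. By the Cauchy–Schwarz inequality, $U$ is entire and
$$|U(x+\mathrm iy)|\le\|g\|\,p_j^{-1/2}e^{(x-\mu_j)^2/2+y^2/2}. \tag{A.7}$$
For $0\le x\le\sqrt\rho$, choose $\mu_j$ nearest to $x$. By (3.5), $|U|\le M_\rho\|g\|e^{y^2/2}$ there, where $1\le M_\rho=e^{o(\rho)}$. By homogeneity we may assume
$$M_\rho\|g\|+e^{A\rho}\max_{j\in J}\{|U(\mu_j)|+|U'(\mu_j)|\}=1 .$$
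It then suffices to prove $|U(\mu_k)|+|U'(\mu_k)|\le2e^{-\tau\rho}$.

On the half disc $D=\{|\zeta|\le\rho,\ \operatorname{Re}\zeta\ge0\}$, define
$$Y(\zeta)=U(\sqrt\zeta)\exp\Big\{\frac\zeta{2\pi}\log\frac\zeta\rho\Big\},\qquad\Pi(\zeta)=\prod_{j\in J}\Big(\frac{\zeta-\lambda_j}{\zeta+\lambda_j}\Big)^2 .$$
For $\zeta=se^{\mathrm i\theta}\in D$,
$$\log|Y(\zeta)|\le\frac{s(1-\cos\theta)}4-\frac{s\theta\sin\theta}{2\pi}\le0,$$
because $\tan(\theta/2)\le2\theta/\pi$ on $[0,\pi/2]$.

On the imaginary axis, $|\Pi|=1$. On the arc $|\zeta|=\rho$, each factor of $1/|\Pi|$ is at most $1+8\operatorname{Re}\zeta/\rho$, and $|J|\le\rho/\kappa$. Therefore the meromorphic function
$$\Psi(\zeta)=Y(\zeta)e^{-8\zeta/\kappa}/\Pi(\zeta)$$
has modulus at most one on $\partial D$.

Next we bound the effect of its poles. For $i,j\in J$ and $|\omega-\lambda_j|=\kappa/2$, we have $|\omega-\lambda_i|\ge(\kappa/2)\max(1,|i-j|)$ and $|\omega+\lambda_i|\le2\rho$. Applying $t^l/l!\le e^t$ to the indices on each side of $j$ gives
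$$1/|\Pi(\omega)|\le(4\rho/\kappa)^2e^{16\rho/\kappa}.$$
In a residue at $\lambda_j$, we may replace $Y$ by its linear Taylor polynomial, whose coefficients are $O(e^{-A\rho})$. So, for $|\zeta-2\tau\rho|\le\tau\rho$, the residues of $\Psi(\omega)/(\omega-\zeta)$ at the points $\lambda_j$ sum to $o(1)$. Cauchy's formula on $D$ then gives $|\Psi(\zeta)|\le2/\tau$.

For such $\zeta$, a Riemann sum shows that
$$\log|\Pi(\zeta)|\le-4\operatorname{Re}\zeta\sum_{j\in J}\frac{\lambda_j}{(\lambda_j+3\tau\rho)^2}\le-\frac2\kappa\operatorname{Re}\zeta\,\Big(\log\frac1\tau-C\Big).$$
Also,
$$-\operatorname{Re}\Big\{\frac\zeta{2\pi}\log\frac\zeta\rho\Big\}\le\frac{\operatorname{Re}\zeta}{2\pi}\log\frac1\tau+\tau\rho .$$
Now $\tau\rho\le\operatorname{Re}\zeta\le3\tau\rho$, and $2/\kappa>1/(2\pi)$ because $\kappa<4\pi$. It follows that
$$\log|U(\sqrt\zeta)|\le-\Big\{\Big(\frac2\kappa-\frac1{2\pi}\Big)\log\frac1\tau-C\Big\}\tau\rho, \tag{A.8}$$
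where $C$ depends only on $\kappa$.

Consider the circles centred at $\sqrt{2\tau\rho}$ with radii $\frac14\sqrt{\tau\rho}$, $2\sqrt{\tau\rho}$ and $4\sqrt{\tau\rho}$. On the smallest, (A.8) applies. On the largest, (A.7) with $j=1$ gives $\log|U|\le37\tau\rho$. If $\tau$ is small enough in terms of $\kappa$, Hadamard's three circles theorem gives $|U|\le e^{-\tau\rho}$ inside the middle circle. For large $\rho$, that circle encloses the unit disc about $\mu_k$, and Cauchy's estimate finishes the proof. ∎

**Proof of Theorem 4.** Call a point of $\mathcal C$ central if all its coordinates are interior and $(t_j,\mu_j)=(q_j,\mu_j^\circ)$ for all large $j$. Central points are dense. Fix one, with mixing distribution $G$ and density $f$. Set
$$\rho=\frac{\log n}{6(A+2)},\qquad\epsilon=\frac\tau{48(A+2)},\qquad h=n^{-1/2}e^{\tau\rho/4}=n^{-1/2+2\epsilon}.$$

Let $(a_k,b_k)=(1,0)$ if $\psi=p_k$, and $(0,1)$ if $\psi=\mu_k$. For large $n$, $k\notin J$. By Lemma 2 and the Hahn–Banach theorem, the functional $g\mapsto a_kU(\mu_k)+b_kU'(\mu_k)$ is a sum of two functionals, each dominated by one term of the bound in that lemma. Hence there are a function $S$ and numbers $a_j,b_j$, $j\in J$, such that
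$$\sum_{j\in J\cup\{k\}}(a_j+b_j\partial_{\mu_j})\phi(\cdot-\mu_j)=Sf,\qquad\|S\|_{L^2(f)}\le e^{-\tau\rho/2},\qquad|a_j|,|b_j|\le e^{A\rho}.$$

For $j\in J\cup\{k\}$, replace $t_j$ by $t_j(1+ha_j/p_j)$ and $\mu_j$ by $\mu_j+hb_j/p_j$. Since $1/p_j=e^{o(\rho)}$ uniformly over these indices, $|ha_j/p_j|$ and $|hb_j/p_j|$ are at most $n^{-1/3}$. The indices in $J$ are of order $\log n$. So the new points lie in $\mathcal C$ for large $n$ and converge to the original point. Denote their mixing distributions by $G_n$.

Before renormalization, the new density is $\tilde f=f+hSf+\sum_jp_jr_j$. The second order Taylor remainders $r_j$ satisfy $\int r_j^2/\phi(\cdot-\mu_j)\le Cn^{-4/3}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_jp_jr_j\Big)^2\Big/f\le\sum_jp_jr_j^2/\phi(\cdot-\mu_j).$$
Thus
$$\|\tilde f/f-1\|_{L^2(f)}\le he^{-\tau\rho/2}+Cn^{-2/3}=o(n^{-1/2}).$$
In particular $\int\tilde f=1+o(n^{-1/2})$, and the chi-square divergence of $f_{G_n}$ from $f$ is $o(1/n)$. The laws $\mathbb P_G^n$ and $\mathbb P^n_{G_n}$ of the sample therefore satisfy
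$$\|\mathbb P^n_{G_n}-\mathbb P^n_G\|_{TV}\to0,\qquad|\psi(G_n)-\psi(G)|\ge\tfrac12n^{-1/2+2\epsilon}. \tag{A.9}$$

For an integer $N\ge1$, let $\mathcal A_N$ be the set of points of $\mathcal C$ at which
$$\mathbb P_G^n\{|\hat\psi_n-\psi(G)|>Nn^{-1/2+\epsilon}\}\le1/4\quad\text{for all }n\ge N .$$
On $\mathcal C$, the functional $\psi$ is continuous and $\mathbb P_G^n$ is continuous in total variation. The probability above is thus lower semicontinuous, and $\mathcal A_N$ is closed.

Suppose that $\mathcal A_N$ had nonempty interior. It would then contain a central point $G$, together with $G_n$ for all large $n$. By (A.9), the intervals of radius $Nn^{-1/2+\epsilon}$ about $\psi(G)$ and $\psi(G_n)$ are eventually disjoint. Each would contain $\hat\psi_n$ with $\mathbb P_G^n$-probability at least $3/4-o(1)$, which is impossible.

Hence every $\mathcal A_N$ is nowhere dense. A point at which the stated rate holds lies in some $\mathcal A_N$, so such points form a set of the first category. Its complement is dense, by Baire's theorem. ∎
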